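\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\UU}{\mathbf{U}}
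\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Def}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator*{\Argmin}{Argmin}
\DeclareMathOperator{\conv}{conv}

\title{Lower Bounds for Decoupled Linearization Methods\\ in Fully Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Basic Method of Vladarean, Doikov, Jaggi and Flammarion minimizes a composition $F(\ff(\xx),\xx)$ by linearizing $\ff$, minimizing the resulting model over the whole feasible set, and only then choosing a stepsize. It needs $\cO(\eps^{-1})$ iterations when $F$ is monotone and the components of $\ff$ are convex. We determine its worst-case complexity without this hypothesis, under a two-sided version of their curvature bound. The complexity is $\Theta(\eps^{-3})$ for the functional residual of a convex objective, and $\Theta(\eps^{-4})$ for stationarity in general. Fixing the stepsize before minimizing the model gives $\cO(\eps^{-1})$ and $\cO(\eps^{-2})$ on the same classes. In high dimension, the lower bounds apply to every method that calls the same oracle and stays in the convex hull of its starting point and the answers. For the Basic Method with arbitrary stepsizes, the convex bound already holds in the plane. Both exponents also occur for the Gauss-Newton method with exact or Armijo line search. The convex and Gauss-Newton lower bounds assume that the oracle breaks ties by returning an extreme point of the solution set.
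\end{abstract}

\section{Introduction}

We study the limits of linearization methods for the fully composite problem
\begin{equation}\label{eq:problem}
\varphi^\star=\min_{\xx\in\X}\Big[\varphi(\xx)\Def F(\ff(\xx),\xx)\Big].
\end{equation}
Here $\X\subset\R^d$ is convex and compact, $\ff:\X\to\R^n$ is smooth, and $F$ is convex. Replacing $\ff$ by its linearization at $\yy$ gives the convex \emph{model}
\[
M_\yy(\xx)\Def F\big(\ff(\yy)+\nabla\ff(\yy)(\xx-\yy),\,\xx\big).
\]

There are two ways to build an analogue of the algorithm of \citet{FW56} on this model. The \emph{Contracting Method} of \citet{DN22} first picks a stepsize $\gamma_k\in(0,1]$ and then sets
\begin{equation}\label{eq:contracting}
\yy_{k+1}\in\Argmin\big\{M_{\yy_k}(\xx):\ \xx\in\yy_k+\gamma_k(\X-\yy_k)\big\}.
\end{equation}
The \emph{Basic Method} of \citet{VDJF23} takes these two decisions in the opposite order:
\begin{equation}\label{eq:basic}
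\xx_{k+1}\in\Argmin_{\xx\in\X}M_{\yy_k}(\xx),\qquad
\yy_{k+1}=(1-\gamma_k)\yy_k+\gamma_k\xx_{k+1}.
\end{equation}
The two coincide when $F$ is linear. In general, the decoupled form \eqref{eq:basic} has the advantage that a line search costs no further oracle calls. It also produces the quantity
\[
\Delta(\yy)\Def\varphi(\yy)-\min_{\xx\in\X}M_\yy(\xx).
\]

\citet{VDJF23} prove two guarantees for \eqref{eq:basic}. Suppose first that each $f_i$ is convex and $F$ is monotone in its first argument, a condition we call \emph{monotone convexity}. Then the functional residual is $\cO(1/k)$. Without this condition, $\min_{i\le k}\Delta(\yy_i)=\tilde\cO(1/\sqrt k)$. They ask what $\Delta$ means in the second case, and whether the assumptions on $F$ can be relaxed. For the Euclidean norm they also bound a classical Frank-Wolfe gap, but this result (their Proposition~3.1) concerns iteration \eqref{eq:contracting}.

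We show that the change of iteration is necessary. Once monotone convexity is dropped, decoupling has a polynomial cost that no stepsize rule recovers. Under a two-sided curvature bound $\cS$ (Assumption~\ref{as:curv}), we prove the following.
\begin{itemize}
\item The quantity $\Delta$ certifies an affine-invariant form of stationarity at level $\sqrt{\cS\Delta}$, and the square root cannot be removed. This gives the Basic Method the rate $\cO(k^{-1/3})$ for convex $\varphi$, and the rate $\cO(k^{-1/4})$ for stationarity in general (Section~\ref{sec:upper}).
\item Both rates are optimal among all methods that call the oracle in \eqref{eq:basic} and form convex combinations, even for quadratic $\varphi$ and $F=\max$. The convex instance has four components and assumes extreme-point tie-breaking. It can be placed in the plane if only the stepsizes are free. The non-convex instance allows any tie-breaking (Section~\ref{sec:lower}).
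\item For the Euclidean norm, \eqref{eq:basic} is a damped Gauss-Newton method. With exact or Armijo line search and extreme-point tie-breaking, its worst-case rates are again $k^{-1/3}$ and $k^{-1/4}$. With $\gamma_k=2/(k+2)$, its error on a convex objective can be of order $1/\ln k$ (Section~\ref{sec:gn}).
\end{itemize}
As usual, the hard instances depend on the number of iterations. The bounds concern a class of methods and are not information-theoretic: method \eqref{eq:contracting} escapes them.

\paragraph{Related Work.}
Line-search methods built on the model $M_\yy$ have a long history; see \citet{Bur85}. \citet{CGT11} use the decrease of the model over a unit ball as a criticality measure, and drive it below $\eps$ in $\cO(\eps^{-2})$ steps. \citet{DIL21} and \citet{DP19} explain why a two-sided quadratic bound on the model error turns such quantities into guarantees of near-stationarity. Our upper bounds are short affine-invariant adaptations of this idea. The main contribution is the matching lower bounds.

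For the ordinary linear minimization oracle, \citet{CC68} showed that zigzagging slows down the Frank-Wolfe algorithm. \citet{Jag13} and \citet{Lan13} used sparsity on the simplex to obtain $\Omega(\eps^{-1})$ for smooth convex problems, and the latter obtained $\Omega(\eps^{-2})$ for non-smooth ones. \citet{Zha26} interpolates between these exponents for methods that stay in the hull of the oracle answers. Strongly convex sets are treated by \citet{HDZ26} and \citet{GL26}. We adopt the hull model and use both zigzagging and sparsity. Our oracle minimizes a nonlinear model, and the exponents we obtain are larger than $2$.

For smooth non-convex problems, \citet{CDHS20,CDHS21} introduced chain-like functions whose coordinates can only be activated one at a time. The objectives in Theorems~\ref{th:gn}(b) and~\ref{th:lower-nonconvex} are modelled on their first and second constructions, respectively. Finally, Newton and Gauss-Newton directions with line search are known to fail on some unconstrained problems \citep{Pow70,BMN04,Mas14}. Compactness of $\X$ restores a convergence rate, and we determine this rate. We are not aware of earlier lower bounds of order $\eps^{-3}$ or $\eps^{-4}$ for \eqref{eq:basic}. Table~\ref{tab} collects the results.

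\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Reference}&\textbf{Problem class}&\textbf{Goal}&\textbf{Method}&\textbf{Oracle calls}\\
\midrule
\citet{VDJF23}&monotone convex&residual&Basic&$\cO(\eps^{-1})$\\
Proposition~\ref{pr:contracting}&$\varphi$ convex&residual&Contracting&$\cO(\eps^{-1})$\\
Corollary~\ref{cor}&$\varphi$ convex&residual&best hull method&$\Theta(\eps^{-3})$\\
\midrule
\citet{VDJF23}&non-convex&$\Delta\le\eps$&Basic&$\tilde\cO(\eps^{-2})$\\
Proposition~\ref{pr:contracting}&non-convex&stationarity&Contracting&$\cO(\eps^{-2})$\\
Corollary~\ref{cor}&non-convex&stationarity&best hull method&$\Theta(\eps^{-4})$\\
\bottomrule
\end{tabular}
\caption{Worst-case complexities over all dimensions and tie-breaking rules. Our rows use Assumptions~\ref{as:F} and~\ref{as:curv}. The Basic Method attains both $\Theta$ bounds.}
\label{tab}
\end{table}

\paragraph{Notation.}
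The norm $\|\cdot\|$ is Euclidean, and $\ee_i$ are the coordinate vectors. The probability simplex in $\R^m$ is $\Sigma_m$. By $F=\max$ we mean $F(\uu,\xx)=\max_iu_i$.

\section{Problem Setup, Assumptions and Examples}\label{sec:setup}

An instance consists of $\X$, $F$, $\ff$ and a starting point $\yy_0\in\X$. We make two assumptions.

\begin{assumption}\label{as:F}
The function $F:\R^n\times\X\to\R$ is continuous and jointly convex, and $F(\gamma\uu,\xx)\le\gamma F(\uu,\xx)$ for all $\gamma\ge1$.
\end{assumption}

\begin{assumption}\label{as:curv}
The mapping $\ff$ is differentiable, and there is $\cS>0$ with the following property. For all $\xx,\yy\in\X$, all $\gamma\in(0,1]$ and both signs,
\[
F\Big(\pm\tfrac{2}{\gamma^2}\big[\ff(\yy_\gamma)-\ff(\yy)-\nabla\ff(\yy)(\yy_\gamma-\yy)\big],\,\yy_\gamma\Big)\le\cS,
\qquad\text{where }\yy_\gamma=\yy+\gamma(\xx-\yy).
\]
\end{assumption}

The plus sign alone gives Assumption~2a of \citet{VDJF23}. The two versions agree when $F$ is a norm, and both hold for some $\cS$ when $\nabla\ff$ is Lipschitz. Assumption~\ref{as:F} implies $F(\uu+t\vv,\xx)\le F(\uu,\xx)+tF(\vv,\xx)$ for $t\ge0$ \citep[Theorem~7.1]{DN22}. Applying this once with each sign gives
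\begin{equation}\label{eq:model}
|\varphi(\yy_\gamma)-M_\yy(\yy_\gamma)|\le\tfrac{\gamma^2}{2}\cS .
\end{equation}

Our lower bounds address the following class of algorithms.

\begin{definition}\label{def:hull}
A \emph{hull method} sets $\xx_0=\yy_0$ and generates, for $k\ge0$,
\[
\xx_{k+1}\in\Argmin_{\xx\in\X}M_{\yy_k}(\xx),\qquad \yy_{k+1}\in\conv\{\xx_0,\dots,\xx_{k+1}\}.
\]
The oracle is \emph{extreme} if $\xx_{k+1}$ is always an extreme point of the set of minimizers.
\end{definition}

The weights defining $\yy_{k+1}$ are unrestricted. They may be random, or computed from full knowledge of the instance. The class therefore contains the Basic Method with any stepsizes in $[0,1]$, as well as its away-step, pairwise and fully corrective variants. An extreme oracle is the analogue of a linear minimization oracle that returns vertices. The condition is vacuous when the minimizer is unique.

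We also need a measure of stationarity that is defined through $\varphi$ itself and not through its model. For $t\in(0,1]$, let the \emph{gap at scale $t$} be
\[
\Gamma_t(\yy)\Def\frac1t\max_{\xx\in\X}\big[\varphi(\yy)-\varphi(\yy+t(\xx-\yy))\big].
\]

\begin{definition}
Let $0<\eps\le\cS$. A point $\yy\in\X$ is \emph{$\eps$-stationary} if $\Gamma_t(\yy)\le\eps$ for $t=\eps/(2\cS)$.
\end{definition}

This notion is affine-invariant and controls the familiar measures. If $\varphi$ is convex, then $\varphi(\yy)-\varphi^\star\le\Gamma_t(\yy)$ for every $t$. Suppose instead that $\varphi$ is differentiable with Frank-Wolfe curvature $C$, so that $\varphi(\yy+t(\xx-\yy))\le\varphi(\yy)+t\la\nabla\varphi(\yy),\xx-\yy\ra+t^2C/2$. Then its Frank-Wolfe gap satisfies
\begin{equation}\label{eq:fwgap}
G(\yy)\Def\max_{\xx\in\X}\la\nabla\varphi(\yy),\yy-\xx\ra\le\Gamma_t(\yy)+\tfrac t2C .
\end{equation}

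The next example shows the effect behind our max-type constructions. A component that never affects the objective can still control the oracle.

\begin{example}\label{ex}
Let $\X=[0,1]$, $F=\max$ and $\tau\in(0,1]$, and put
\[
f_1(x)=x,\qquad f_2(x)=x-(x-1+\tau)^2/\tau .
\]
Then $\varphi(x)=x$, so $\Gamma_t(1)=\varphi(1)-\varphi^\star=1$ for every $t$. However, $M_1(x)=\max\{x,\,2-\tau-x\}$ and $\Delta(1)=\tau/2$. The one-sided curvature constant is $0$ for every $\tau$. Hence a one-sided bound alone gives no quantitative passage from $\Delta$ to stationarity. The two-sided constant is $\cS=2/\tau$, and $\sqrt{\cS\Delta(1)}=1$.
\end{example}

\section{The Basic Method}\label{sec:upper}

In this section Assumptions~\ref{as:F} and~\ref{as:curv} hold, and monotone convexity is not required. All proofs are in Appendix~\ref{app}.

\paragraph{Accuracy Certificates.}
The next statement interprets $\Delta$ for a general fully composite problem.

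\begin{proposition}\label{pr:cert}
For all $\yy\in\X$ and $t\in(0,1]$,
\begin{equation}\label{eq:cert}
\Gamma_t(\yy)\le\frac{\Delta(\yy)}{t}+\frac{t\cS}{2}.
\end{equation}
In particular, for $0<\eps\le\cS$, the point $\yy$ is $\eps$-stationary whenever $\Delta(\yy)\le\eps^2/(4\cS)$.
\end{proposition}

If $0<\Delta(\yy)\le\cS/2$, the best choice of $t$ makes the right-hand side equal to $\sqrt{2\cS\Delta(\yy)}$. By Example~\ref{ex}, this is sharp up to the factor $\sqrt2$.

\paragraph{Convergence on Convex and Non-convex Problems.}
One iteration decreases the objective by about $\Delta^2/\cS$. Combined with \eqref{eq:cert}, this is a decrease of order $\eps^4/\cS^3$ at any point that is not $\eps$-stationary.

\begin{theorem}\label{th:upper}
Run \eqref{eq:basic} with $\gamma_k=\min\{1,\Delta(\yy_k)/\cS\}$ or with exact line search on $[0,1]$.
\begin{enumerate}
\item[(a)] If $\varphi$ is convex, then $\varphi(\yy_k)-\varphi^\star\le\frac32\cS k^{-1/3}$ for all $k\ge1$.
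\item[(b)] If $0<\eps\le\cS$ and $N\ge32(\cS/\eps)^4$, then one of $\yy_1,\dots,\yy_N$ is $\eps$-stationary.
\end{enumerate}
\end{theorem}

For comparison, the Contracting Method keeps the classical Frank-Wolfe rates. When $F$ does not depend on $\xx$, each of its iterations solves a subproblem of the same form as \eqref{eq:basic}, with the Jacobian multiplied by $\gamma_k$.

\begin{proposition}\label{pr:contracting}
Consider iteration \eqref{eq:contracting}.
\begin{enumerate}
\item[(a)] If $\varphi$ is convex and $\gamma_k=2/(k+2)$, then $\varphi(\yy_k)-\varphi^\star\le4\cS/(k+2)$ for all $k\ge1$.
\item[(b)] Let $0<\eps\le\cS$, $\gamma_0=1$, and $\gamma_k=\eps/(2\cS)$ for $k\ge1$. If $N\ge4(\cS/\eps)^2$, then one of $\yy_1,\dots,\yy_N$ is $\eps$-stationary.
\end{enumerate}
\end{proposition}

\section{Lower Bounds for Hull Methods}\label{sec:lower}

We now show that Theorem~\ref{th:upper} cannot be improved by a finer analysis, by better stepsizes, or by reusing earlier oracle answers. Since $F=\max$ is positively homogeneous, rescaling $\ff$ gives our instances any prescribed value of $\cS$.

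\paragraph{Convex Problems.}

\begin{theorem}\label{th:lower-convex}
There is an absolute constant $c>0$ with the following property. For all $N\ge1$ and $\cS>0$, there are instances satisfying Assumptions~\ref{as:F} and~\ref{as:curv}, with $F=\max$, $n=4$ and a convex quadratic objective $\varphi$, on which
\[
\varphi(\yy_k)-\varphi^\star\ge c\,\cS N^{-1/3}\qquad\text{for all }k\le N
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $d=\lceil128N^{2/3}\rceil+1$, for every hull method with an extreme oracle;
\item[(b)] $d=2$, for the Basic Method with an extreme oracle and any stepsizes $\gamma_k\in[0,1]$.
\end{enumerate}
\end{theorem}

The objective is $\xi+3\|\ww\|^2$, where the scalar $\xi$ must decrease by about $\eps$. Three oscillating components lie just below the objective and repeat Example~\ref{ex} along the whole range of $\xi$. As a result, the oracle never lowers $\xi$ by more than about $\eps^2$, while it always sends $\ww$ to a vertex.

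This alone would not stop a method that takes long steps and averages out $\ww$ at the end. We therefore make the phase of the oscillation depend on $\ww$. The oracle then \emph{raises} $\xi$ at points built from long steps, which limits the effective stepsize to about $\eps^2$. The average progress per call is of order $\eps^4$.

In these instances $F$ is monotone and some components are non-convex. The other half of monotone convexity is equally necessary. Take a quadratic $q$ such that $q$ and all $f_i+q$ are convex, and use
\[
\tilde\ff=(f_0+q,\dots,f_3+q,\,q),\qquad \tilde F(\uu)=\max_{0\le i\le3}u_i-u_4 .
\]
The objective, the models and $\cS$ are unchanged. Thus Theorem~\ref{th:lower-convex} also holds with five convex components and a non-monotone outer function.

\paragraph{Non-convex Problems.}

\begin{theorem}\label{th:lower-nonconvex}
For all $N\ge1$ and $\cS>0$, there is an instance satisfying Assumptions~\ref{as:F} and~\ref{as:curv}, with $F=\max$, $d=n=N+2$ and a quadratic objective $\varphi$, such that the following holds. For every hull method, with any tie-breaking, for all $k\le N$ and all $t\in(0,1]$,
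\[
\min\{\Gamma_t(\yy_k),\,G(\yy_k)\}\ge\frac{\cS}{48}N^{-1/4}.
\]
\end{theorem}

The conclusion does not depend on the details of our definition of stationarity. The objective decreases linearly, with slope $\cS N^{-1/4}/48$, in a separate coordinate $s\in[0,1]$, and the oracle never moves this coordinate away from $0$. It is diverted by a chain in the remaining variables, which offers a model decrease of order at least $\cS N^{-1/2}$ for $N$ consecutive calls.

Theorems~\ref{th:upper}, \ref{th:lower-convex} and~\ref{th:lower-nonconvex} together determine the complexity of the class.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:F} and~\ref{as:curv} hold, and take the worst case over instances of all dimensions and over tie-breaking rules. As $\eps/\cS\to0$, the best hull method needs $\Theta((\cS/\eps)^3)$ oracle calls to reach residual $\eps$ on convex objectives. It needs $\Theta((\cS/\eps)^4)$ calls to reach an $\eps$-stationary point on general objectives. The Basic Method attains both bounds.
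\end{corollary}

\section{The Gauss-Newton Method}\label{sec:gn}

The instances above contain redundant components, which a user who recognized them could delete. The same slowdown occurs for $F(\uu,\xx)=\|\uu\|$, where every component contributes to the objective. We consider exact line search on $[0,1]$, and any stepsizes in $[0,1]$ satisfying the Armijo condition
\begin{equation}\label{eq:armijo}
\varphi(\yy_{k+1})\le\varphi(\yy_k)-\alpha\gamma_k\Delta(\yy_k),\qquad\alpha\in(0,1].
\end{equation}
By inequality \eqref{eq:progress} in the appendix, the rule $\gamma_k=\min\{1,\Delta(\yy_k)/\cS\}$ satisfies \eqref{eq:armijo} with $\alpha=1/2$.

\begin{theorem}\label{th:gn}
There are absolute constants $c,\cS_0>0$ with the following property. Let $F=\|\cdot\|$, $N\ge1$ and $\alpha\in(0,1]$, and run the Basic Method with an extreme oracle. Each statement below holds, for all $k\le N$, on an instance satisfying Assumption~\ref{as:curv} with $\cS=\cS_0$. On this instance $\|\ff\|$, the operator norm of $\nabla\ff$ and the diameter of $\X$ are also at most $\cS_0$.
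\begin{enumerate}
\item[(a)] We have $d=n=2$, $\varphi$ is a convex quadratic, and under exact line search or \eqref{eq:armijo},
\[
\varphi(\yy_k)-\varphi^\star\ge\tfrac14(\alpha/N)^{1/3}.
\]
\item[(b)] We have $d=n=\lceil\sqrt{N/\alpha}\,\rceil+1$, $\varphi$ is smooth, and under exact line search or \eqref{eq:armijo},
\[
G(\yy_k)\ge c\,(\alpha/N)^{1/4}.
\]
Moreover, $\yy_k$ is not $\eps$-stationary for any $\eps\le\frac c2(\alpha/N)^{1/4}$.
\item[(c)] We have $d=n=2$, $\varphi$ is a convex quadratic, and for $\gamma_k=2/(k+2)$,
\[
\varphi(\yy_k)-\varphi^\star\ge\frac{1}{2\ln(N+2)}.
\]
\end{enumerate}
\end{theorem}

We take $\ff=\varphi\,\UU$, where $\UU$ maps into the unit sphere. The rotation of $\UU$ is invisible in the objective, but it adds a proximal term to the model in all variables except one. The oracle makes a short gradient step in those variables and a long step in the remaining one. The line search then has to shorten both.

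On these instances $\varphi\ge4$, so the Frank-Wolfe gap of $\frac12\|\ff\|^2$ is at least $4G$. Proposition~3.1 of \citet{VDJF23} bounds this gap by $\cO(\ln k/\sqrt k)$ along \eqref{eq:contracting}. By part (b), no such bound holds uniformly for the line-search iteration \eqref{eq:basic}.

\section{Conclusion}

Under monotone convexity, the stepsize can be chosen after the oracle call at no cost in the rate. Without it, and under two-sided curvature, this order of operations raises the complexity from $\cO(\eps^{-1})$ to $\Theta(\eps^{-3})$ on convex objectives. For stationarity, it raises the complexity from $\cO(\eps^{-2})$ to $\Theta(\eps^{-4})$. A faster method must change the subproblem or leave the convex hull of the answers. We do not know whether the exponent $4$ holds for hull methods with a bounded number of components, or whether Theorem~\ref{th:gn}(a,b) extends to arbitrary stepsizes.

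\appendix
\section{Proofs}\label{app}

All our constructions have a Lipschitz Jacobian, and we verify Assumption~\ref{as:curv} through Taylor's formula. Dots denote derivatives along a segment $t\mapsto\yy+t(\xx-\yy)$, where $\xx,\yy\in\X$ and $t\in[0,1]$. For $F=\max$, it suffices that $|\ddot f_i|\le\cS$ almost everywhere, for every $i$. For $F=\|\cdot\|$, it suffices that $\|\ddot\ff\|\le\cS$.

\subsection{Proof of Proposition~\ref{pr:cert}}

Let $\yy_t=\yy+t(\xx-\yy)$ with $\xx\in\X$. By \eqref{eq:model},
\[
\varphi(\yy)-\Delta(\yy)\le M_\yy(\yy_t)\le\varphi(\yy_t)+\tfrac{t^2}{2}\cS .
\]
Rearranging and maximizing over $\xx$ gives \eqref{eq:cert}. For $t=\eps/(2\cS)$ and $\Delta(\yy)\le\eps^2/(4\cS)$, the bound is at most $\eps/2+\eps/4$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

Write $h_k=\varphi(\yy_k)-\varphi^\star$ and $\Delta_k=\Delta(\yy_k)$. As in \citet{VDJF23}, inequality \eqref{eq:model} and convexity of the model give
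\begin{equation}\label{eq:progress}
\varphi(\yy_k+\gamma(\xx_{k+1}-\yy_k))\le\varphi(\yy_k)-\gamma\Delta_k+\tfrac{\gamma^2}{2}\cS,\qquad\gamma\in[0,1].
\end{equation}
One stepsize rule minimizes the right-hand side, and the other minimizes the left-hand side. In both cases,
\begin{equation}\label{eq:progress2}
h_{k+1}\le h_k-\gamma\Delta_k+\tfrac{\gamma^2}{2}\cS\qquad\text{for all }\gamma\in[0,1].
\end{equation}
In particular, $h_k$ is non-increasing. By \eqref{eq:cert}, $h_0=\Gamma_1(\yy_0)\le\Delta_0+\cS/2$. Taking $\gamma=1$ in \eqref{eq:progress2} yields $h_1\le\cS$.

(a) Let $k\ge1$ and $r_k=h_k/\cS\le1$. We may assume $r_{k+1}>0$. Convexity and \eqref{eq:cert} with $t=r_k$ give $\Delta_k\ge\cS r_k^2/2$. Taking $\gamma=r_k^2/2$ in \eqref{eq:progress2}, we obtain $r_{k+1}\le r_k(1-r_k^3/8)$. Hence $r_{k+1}^{-3}\ge r_k^{-3}+3/8$. Since $r_1\le1$, it follows that $r_k^{-3}\ge3k/8$. Finally, $(8/3)^{1/3}<3/2$.

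(b) If $\yy_k$ is not $\eps$-stationary, then $\Delta_k>\eps^2/(4\cS)$. Taking $\gamma=\eps^2/(4\cS^2)$ in \eqref{eq:progress2} gives $h_k-h_{k+1}>\eps^4/(32\cS^3)$. Because $h_1\le\cS$, this cannot hold for all $k=1,\dots,N$. \qed

\subsection{Proof of Proposition~\ref{pr:contracting}}

On $\yy_k+\gamma_k(\X-\yy_k)$, the model and the objective differ by at most $\gamma_k^2\cS/2$. Therefore
\[
h_{k+1}\le h_k-\gamma_k\Gamma_{\gamma_k}(\yy_k)+\gamma_k^2\cS .
\]
In both parts $\gamma_0=1$, so $h_1\le\cS$. In (a) we have $\Gamma_{\gamma_k}(\yy_k)\ge h_k$, and by induction
\[
h_{k+1}\le\frac{k}{k+2}\cdot\frac{4\cS}{k+2}+\frac{4\cS}{(k+2)^2}\le\frac{4\cS}{k+3}.
\]
In (b), each $\yy_k$ with $k\ge1$ that is not $\eps$-stationary gives $h_k-h_{k+1}>\eps^2/(4\cS)$. This cannot hold for all $k=1,\dots,N$. \qed

\subsection{Proof of Theorem~\ref{th:lower-convex}}

Set
\[
H=\tfrac14N^{-1/3},\qquad\delta=H^2,\qquad\eta=\delta/64,\qquad m=\lceil8/\delta\rceil .
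\]
Then $\delta\le H/4\le1/16$ and $N\delta^2=H/64$. Let $\W=\Sigma_m$ in part (a), and $\W=[-1,1]$ in part (b). The variables are $(\xi,\ww)\in\X=[-H,H]\times\W$.

Let $\kappa(r)=\max\{-\delta,\min\{r,\delta\}\}$, and define the Huber function $\sigma(\ww)=\sum_j\int_0^{w_j}\kappa(r)\,dr$. Put
\begin{gather*}
V(\xi,\ww)=\xi+\sigma(\ww),\qquad \theta_i=V/\eta+2\pi i/3,\\
f_0(\xi,\ww)=\xi+3\|\ww\|^2,\qquad f_i=f_0-4\eta(1-\cos\theta_i)\quad(i=1,2,3).
\end{gather*}
Since $f_i\le f_0$, the objective is the convex quadratic $\varphi=f_0$.

The set $\W$ has $\ell_1$-diameter $2$. Along any segment we therefore have $|\ddot f_0|\le24$, $|\ddot V|\le4$ and $|\dot V|\le2H+2\delta\le\frac52H$. Hence
\[
|\ddot f_i|\le24+\frac4\eta\dot V^2+4|\ddot V|\le24+1600+16 .
\]
Thus Assumption~\ref{as:curv} holds with $\cS=1640$. It remains to prove that $\varphi(\yy_k)-\varphi^\star\ge H/2$ for $k\le N$. We first describe the oracle.

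\begin{lemma}\label{lem:oracle}
Let $(\xi',\ww')$ be the answer of an extreme oracle at $\yy=(\xi,\ww)\in\X$. Then $\ww'$ is a vertex of $\W$ that minimizes $\la\ww,\cdot\ra$, and
\begin{equation}\label{eq:oracle}
\xi'\ge\min\Big\{H,\ \xi+\la\nabla\sigma(\ww),\ww-\ww'\ra-\frac\delta8\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\W^\star$ be the face of $\W$ on which $\la\ww,\cdot\ra$ is minimal. The partial derivative of $f_0$ in $w_j$ is $6w_j$. For $i\ge1$, that of $f_i$ is $6w_j-4\kappa(w_j)\sin\theta_i$. Regard the angles as fixed at their values at $\yy$. Then each gradient $\nabla_\ww f_i(\yy)$ is obtained by applying one odd, strictly increasing function to all coordinates of $\ww$.

For both choices of $\W$, the linear form $\la\nabla_\ww f_i(\yy),\cdot\ra$ is consequently minimized exactly on $\W^\star$. Moving $\ww'$ into $\W^\star$ from outside strictly lowers all four linearizations, and moving it within $\W^\star$ changes none of them. The minimizers of $M_\yy$ therefore form a product $I\times\W^\star$, where $I$ is an interval. This proves the first claim.

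Now fix $\ww'$, and parametrize $\xi'$ by $\rho=\xi'-\xi+\la\nabla\sigma(\ww),\ww'-\ww\ra$. Up to an additive constant, the model equals the convex function
\[
Q(\rho)=\rho+\max\Big\{0,\ \max_{1\le i\le3}\big[-4\eta(1-\cos\theta_i)-4\rho\sin\theta_i\big]\Big\},\qquad Q(0)=0 .
\]
One of three equally spaced angles has sine at least $1/2$. For $\rho<-8\eta$, this gives $Q(\rho)\ge\rho-8\eta-2\rho>0$. By convexity, a small increase of such a $\rho$ strictly lowers $Q$. Hence either $\xi'=H$, or $\rho\ge-8\eta=-\delta/8$. This is \eqref{eq:oracle}.
\end{proof}

\paragraph{Part (a).}
Start at $\yy_0=(0,\ee_1)$. By Lemma~\ref{lem:oracle}, every $\xx_i$ has the form $(\xi_i,\ee_{j_i})$. We show by induction that $\xi_i\ge-i\delta^2$.

Assume this for $i\le k$, and write $\yy_k=(\xi,\ww)=\sum_{i=0}^kp_i\xx_i$ with convex weights $p_i$. Since $w_{j_i}\ge p_i$, we have
\[
\la\nabla\sigma(\ww),\ww\ra=\sum_{i=0}^kp_i\,\kappa(w_{j_i})\ge\sum_{i=0}^kp_i\min\{p_i,\delta\}.
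\]
The vertex $\ww'$ selects a smallest coordinate of $\ww$, so $\la\nabla\sigma(\ww),\ww'\ra\le1/m\le\delta/8$. The second entry of the minimum in \eqref{eq:oracle} is therefore at least
\begin{equation}\label{eq:hullsum}
-k\delta^2+\sum_{i=0}^kp_i\Big[(k-i)\delta^2+\min\{p_i,\delta\}\Big]-\frac\delta4 .
\end{equation}
The bracket is below $\delta/2$ only if $k-i<1/(2\delta)$ and $p_i<\delta/2$. There are at most $1/(2\delta)+1\le1/\delta$ such indices, so their total weight is at most $1/2$. The sum in \eqref{eq:hullsum} is thus at least $\delta/4$. We obtain $\xi_{k+1}\ge-k\delta^2$, which completes the induction.

For $k\le N$, it follows that $\varphi(\yy_k)\ge-N\delta^2=-H/64$. On the other hand, $\varphi^\star=-H+3/m\le-H+3H/32$. The residual is at least $H/2$.

\paragraph{Part (b).}
Start at $\yy_0=(0,0)$, and consider the potential $P(\xi,w)=\xi+\frac12\sigma(w)$. We claim that, for any stepsize,
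\begin{equation}\label{eq:potential}
P(\yy_{k+1})\ge\min\{0,\ P(\yy_k)-\delta^2/32\}.
\end{equation}
Let $\yy_k=(\xi,w)$. By symmetry, we may assume that $w\ge0$ and $w'=-1$.

Suppose first that the minimum in \eqref{eq:oracle} equals $H$. Then $\xi\ge H-2\delta\ge0$ and $\xi'=H$, so $P(\yy_{k+1})\ge0$.

Otherwise, put $r=\gamma_k(1+w)\ge\gamma_k$. The step replaces $w$ by $w-r$, and it changes $\xi$ by at least $r\kappa(w)-\gamma_k\delta/8\ge r(\kappa(w)-\delta/8)$. Hence
\[
P(\yy_{k+1})-P(\yy_k)\ge\int_0^r\Big[\tfrac12\kappa(w)+\tfrac12\big(\kappa(w)-\kappa(w-u)\big)-\tfrac\delta8\Big]du .
\]
The first two terms of the integrand are non-negative. If $w\ge\delta/4$, the first is at least $\delta/8$. If $w<\delta/4$ and $u\ge\delta/4$, the second is at least $\delta/8$. So the integrand is always at least $-\delta/8$, and it can be negative only for $u<\delta/4$. This proves \eqref{eq:potential}.

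Since $\varphi\ge P$ and $P(\yy_0)=0$, we get $\varphi(\yy_k)\ge-N\delta^2/32\ge-H/2$ for $k\le N$. As $\varphi^\star=-H$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{th:lower-nonconvex}}

Let $\beta=\frac18N^{-1/4}$ and $\tau=\beta^2/4$. The variables are $(s,\ww)\in\X=[0,1]\times\Sigma_{N+1}$, with $\ww=(w_0,\dots,w_N)$. The starting point is $\yy_0=(0,\ee_0)$. Write $T_j=T_j(\ww)=\sum_{i\ge j}w_i$, so that $1=T_0\ge T_1\ge\dots\ge T_{N+1}=0$. With $h(t)=\frac14(1-t^2)^2$, define
\begin{align*}
\varphi(s,\ww)&=-\beta s+\|\ww\|^2-\frac1N\sum_{j=1}^NT_j^2+\frac\tau N\sum_{j=1}^NT_j,\\
g_m(s,\ww)&=(s-\beta)^2+\frac12\|\ww\|^2+\frac1N\sum_{j=1}^mh(T_j),\qquad m=0,\dots,N.
\end{align*}
Let $\ff=(\varphi,\varphi-g_0,\dots,\varphi-g_N)$. Since every $g_m$ is non-negative, the maximum of the components is $\varphi$.

Along any segment, $\|\dot\ww\|^2\le2$, $|\dot s|\le1$ and $|\dot T_j|\le1$. Also $-1\le h''\le2$ on $[0,1]$. The second derivative of $\varphi$ thus lies in $[-2,4]$, and that of $\varphi-g_m$ lies in $[-6,2]$. Assumption~\ref{as:curv} holds with $\cS=6$.

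Let $K_k=\{0\}\times\conv\{\ee_0,\dots,\ee_k\}$.

\begin{lemma}\label{lem:chain}
If $\yy\in K_k$ and $k<N$, then every minimizer of $M_\yy$ lies in $K_{k+1}$.
\end{lemma}

\begin{proof}
Let $\yy=(0,\ww)$, and let $\xx=(s',\ww')$ be a minimizer. Denote by $\ell$ and $\ell_m$ the linearizations at $\yy$ of $\varphi$ and $\varphi-g_m$. Put $\bar\xx=(0,\ee_{k+1})$. Below, $T_j$ without an argument means $T_j(\ww)$.

\emph{Step 1: the support grows by at most one index.}
For $j>k$ we have $w_j=T_j=0$, and $h'(0)=0$. Hence, for every component of $\ff$ and every $i>k+1$, the partial derivative in $w_i$ exceeds that in $w_{k+1}$ by $\tau(i-k-1)/N>0$. Moving mass from coordinate $i$ to coordinate $k+1$ strictly lowers the model. Thus $w'_i=0$ for $i>k+1$.

\emph{Step 2: at $\bar\xx$, the model exceeds $\ell$ by at least $2\tau$.}
Let $m\le k$ be the last index with $T_m\ge1/2$. We have $\la\ww,\ee_{k+1}\ra=0$ and $T_j(\ee_{k+1})=1$ for $j\le m$. Linearizing $g_m$ therefore gives
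\[
\ell_m(\bar\xx)-\ell(\bar\xx)=-\beta^2+\frac12\|\ww\|^2+\frac1N\sum_{j=1}^m\chi(T_j),
\]
where
\[
\chi(t)=-h(t)-h'(t)(1-t)=\tfrac14(1-t)^2(1+t)(3t-1).
\]
This function is non-negative on $[1/2,1]$ and at least $1/128$ on $[1/2,3/4]$.

Let $r$ be the number of indices $j$ with $T_j\in[1/2,3/4]$. Then $T_{m-r}>3/4$ and $T_{m+1}<1/2$. So the $r+1$ coordinates $w_{m-r},\dots,w_m$ sum to more than $1/4$, and $\|\ww\|^2\ge1/(16(r+1))$. By the inequality of arithmetic and geometric means,
\[
\ell_m(\bar\xx)-\ell(\bar\xx)\ge\frac{1}{32(r+1)}+\frac{r+1}{128N}-\frac1{128N}-\beta^2
\ge\Big(\frac1{32}-\frac1{128}-\frac1{64}\Big)\frac1{\sqrt N}=2\tau .
\]

\emph{Step 3: the coordinate $s$ stays at zero.}
By Step 2, there is an index $m$, possibly a different one, with $M_\yy(\bar\xx)=\ell_m(\bar\xx)\ge\ell(\bar\xx)+2\tau$. Define
\[
E=\la\ww,\ww'\ra+\frac1N\sum_{j=1}^kT_j\big(1-T_j(\ww')\big)\ge0,\qquad
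R=\frac\tau N\sum_{j=1}^N\big(T_j(\ww')-T_j(\ee_{k+1})\big)\ge-\tau .
\]
The slope in $s$ is $-\beta$ for $\ell$, and $+\beta$ for each of $\ell_0,\dots,\ell_N$. Using $h'(t)\ge-t$ and $h'(0)=0$, we get
\[
\ell(\xx)-\ell(\bar\xx)=-\beta s'+2E+R,\qquad
\ell_m(\xx)-\ell_m(\bar\xx)\ge\beta s'+E+R .
\]
Optimality of $\xx$ gives $\ell_m(\xx)\le M_\yy(\xx)\le M_\yy(\bar\xx)=\ell_m(\bar\xx)$. Hence $E\le-R\le\tau$, and
\[
\ell_m(\xx)-\ell(\xx)\ge2\tau+2\beta s'-E>0 .
\]
So $\ell$ is inactive at $\xx$. All other linearizations are strictly increasing in $s$, and a positive $s'$ could be decreased to lower the model. Therefore $s'=0$.
\end{proof}

The sets $K_k$ are convex and nested. By Lemma~\ref{lem:chain} and induction, every hull method has $\yy_k\in K_k$ for $k\le N$. For $\yy_k=(0,\ww)$ and $\xx=(1,\ww)$, we have $\varphi(\yy_k+t(\xx-\yy_k))=\varphi(\yy_k)-t\beta$. Thus $\Gamma_t(\yy_k)$ and $G(\yy_k)$ are both at least $\beta=\cS N^{-1/4}/48$. \qed

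\subsection{Proof of Theorem~\ref{th:gn}}

Let $B$ be the unit ball of $\R^p$. Let $\phi$ be a smooth function with $|\phi|\le1$, $\|\nabla\phi\|\le1$ and $\|\nabla^2\phi\|\le4$ on $B$. On $\X=B\times[-1,1]$, starting from $\yy_0=(\mathbf 0,0)$, define
\[
\varphi(\zz,w)=5+\phi(\zz)+\tfrac12w^2,\qquad
\UU(\zz)=\frac{(2\zz,\,1-\|\zz\|^2)}{1+\|\zz\|^2},\qquad
\ff=\varphi\,\UU .
\]
The map $\UU$ is an inverse stereographic projection. For every $\dd\in\R^p$, it satisfies
\[
\|\UU\|=1,\qquad\la\UU,\nabla\UU\,\dd\ra=0,\qquad\|\nabla\UU\,\dd\|=\omega\|\dd\|,\quad\text{where }\omega=\frac{2}{1+\|\zz\|^2}\in[1,2].
\]
In particular, $\|\ff\|=\varphi\in[4,\frac{13}2]$, and $d=n=p+1$.

Every segment in $B$ lies in a subspace of dimension at most two. By rotational symmetry, $\|\ddot\UU\|$ is therefore bounded independently of $p$. Since $\ddot\ff=\ddot\varphi\,\UU+2\dot\varphi\,\dot\UU+\varphi\,\ddot\UU$, all the bounds required in the theorem hold with an absolute constant $\cS_0$. We take $\cS_0\ge20$. Then $\cS_0$ also bounds the Frank-Wolfe curvature of $\varphi$, because $|\ddot\varphi|\le20$.

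\begin{lemma}\label{lem:gn}
Let $\yy_k=(\zz_k,w_k)$ with $\|\zz_k\|\le3/4$, and let the oracle be extreme. Then
\begin{equation}\label{eq:gnstep}
\zz_{k+1}=\zz_k-\gamma_k\lambda_k\nabla\phi(\zz_k)\qquad\text{for some }\lambda_k\in(0,1/4].
\end{equation}
If $\gamma_k$ comes from exact line search or satisfies \eqref{eq:armijo}, then also
\begin{equation}\label{eq:gnsquare}
\gamma_k^2\le\frac6\alpha\big(\varphi(\yy_k)-\varphi(\yy_{k+1})\big).
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$, and evaluate $\varphi$, $\nabla\phi$ and $\omega$ at the current point. For $\xx=(\zz+\dd,w+v)\in\X$,
\[
M_\yy(\xx)^2=A^2+\varphi^2\omega^2\|\dd\|^2,\qquad\text{where } A=\varphi+\la\nabla\phi,\dd\ra+wv .
\]
We have $A=5+\phi+\la\nabla\phi,\dd\ra+w(w+v)-\frac12w^2\ge\frac12$. If $w\ne0$, every minimizer therefore has $w+v=-\operatorname{sign}w$. If $w=0$, the model does not depend on $v$, and an extreme oracle returns $v=\pm1$. In both cases, $|v|\ge1$ and $wv\le0$.

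The squared model is strictly convex in $\dd$. Its unconstrained minimizer solves $A\nabla\phi+\varphi^2\omega^2\dd=0$, which gives
\[
\dd=-\lambda\nabla\phi,\qquad\lambda=\frac{\varphi+wv}{\varphi^2\omega^2+\|\nabla\phi\|^2}\in\Big(0,\frac14\Big].
\]
This point is feasible, since $\|\zz\|\le3/4$ and $\|\dd\|\le1/4$. This proves \eqref{eq:gnstep}.

Let $\psi(\gamma)=\varphi(\yy+\gamma(\xx-\yy))$, where $\xx$ is the oracle answer. Put $D=-\psi'(0)=\varphi-A$. The optimality condition and $wv\le0$ give $\varphi^2\omega^2\|\dd\|^2=-A\la\nabla\phi,\dd\ra\le AD$. Hence
\[
M_\yy(\xx)\le\sqrt{A(A+D)}\le A+\tfrac12D=\varphi-\tfrac12D,
\]
that is, $D\le2\Delta(\yy)$. Moreover, $\psi''\ge v^2-4\|\dd\|^2\ge3/4$ on $[0,1]$.

If $\gamma$ minimizes $\psi$ on $[0,1]$, strong convexity gives $\psi(0)-\psi(\gamma)\ge\frac38\gamma^2$, which implies \eqref{eq:gnsquare}. If $\gamma$ satisfies \eqref{eq:armijo}, then $0\ge\psi(\gamma)-\psi(0)\ge-\gamma D+\frac38\gamma^2$. Thus $\gamma^2\le\frac83\gamma D\le6\gamma\Delta(\yy)$, and \eqref{eq:armijo} yields \eqref{eq:gnsquare}.
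\end{proof}

Consider either line-search rule, and suppose that $\|\zz_i\|\le3/4$ for all $i<k$, where $k\le N$. Summing \eqref{eq:gnsquare} and applying the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:gnsum}
\sum_{i<k}\gamma_i\le\sqrt{6N\big(\varphi(\yy_0)-\varphi^\star\big)/\alpha}.
\end{equation}

\paragraph{Parts (a) and (c).}
Take $p=1$ and $\phi(z)=-\beta z$ with $\beta\in(0,1]$. Then $\varphi$ is a convex quadratic, $\varphi(\yy_0)-\varphi^\star=\beta$, and $\varphi(\yy_k)-\varphi^\star\ge\beta(1-z_k)$.

For (a), let $\beta=(\alpha/N)^{1/3}$. By induction on $k\le N$, \eqref{eq:gnstep} and \eqref{eq:gnsum} give
\[
0\le z_k\le\frac\beta4\sqrt{6N\beta/\alpha}=\frac{\sqrt6}{4}<\frac34 .
\]
The residual is therefore at least $\beta/4$.

For (c), let $\beta=1/\ln(N+2)$. Now $\sum_{i<N}\gamma_i\le2\ln(N+1)$. By induction, \eqref{eq:gnstep} gives $0\le z_k\le1/2$ for $k\le N$. The residual is at least $\beta/2$.

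\paragraph{Part (b).}
Fix smooth non-decreasing functions $\Psi,\Theta:\R\to[0,1]$ with the following properties. The function $\Psi$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The derivative $\Theta'$ is positive on $[0,2]$ and vanishes outside $(-1,3)$. Let $p=\lceil\sqrt{N/\alpha}\,\rceil$ and $r=1/(6\sqrt p)$. Writing $z^{(j)}$ for the coordinates of $\zz$, with the convention $z^{(0)}=2r$, put
\[
\phi(\zz)=-b\,r^2\sum_{j=1}^p\Psi\big(z^{(j-1)}/r\big)\,\Theta\big(z^{(j)}/r\big).
\]
Its partial derivatives are
\begin{equation}\label{eq:partial}
\partial_j\phi=-b\,r\Big[\Psi\big(z^{(j-1)}/r\big)\Theta'\big(z^{(j)}/r\big)+\Psi'\big(z^{(j)}/r\big)\Theta\big(z^{(j+1)}/r\big)\Big],
\end{equation}
where the second term is absent for $j=p$. The Hessian is tridiagonal, with entries bounded by an absolute multiple of $b$. We can thus fix an absolute constant $b\in(0,1]$ such that $\|\nabla^2\phi\|\le4$ and $-r\le\partial_j\phi\le0$. Then $\|\nabla\phi\|\le1/6$ and $-1/36\le\phi\le0$. In particular, $\varphi(\yy_0)-\varphi^\star\le1/36$.

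By \eqref{eq:gnstep}, step $k$ increases each coordinate by an amount in $[0,\gamma_kr/4]$. A coordinate that has reached $3r$ no longer moves. By induction, all coordinates stay in $[0,4r]$. Hence $\|\zz_k\|\le2/3$, and Lemma~\ref{lem:gn} applies at every step.

By \eqref{eq:partial}, coordinate $j$ remains zero until coordinate $j-1$ exceeds $r$. After that, it needs further steps with total stepsize greater than $4$ in order to exceed $r$ itself. So the last coordinate can exceed $r$ only after a total stepsize greater than $4p$. However, \eqref{eq:gnsum} gives $\sum_{i<N}\gamma_i\le\sqrt{N/(6\alpha)}\le p$. Thus $z_k^{(p)}\le r$ for all $k\le N$.

Fix $k\le N$, and let $j\ge1$ be the first index with $z_k^{(j)}\le2r$. Then $\Psi(z_k^{(j-1)}/r)=1$, and \eqref{eq:partial} gives $\partial_j\phi(\zz_k)\le-b\,r\min_{[0,2]}\Theta'$. The point $\zz_k+\frac13\ee_j$ lies in $B$, and $p\le2\sqrt{N/\alpha}$. Therefore
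\[
G(\yy_k)\ge\frac{b\,r}{3}\min_{[0,2]}\Theta'\ge c\,(\alpha/N)^{1/4}
\]
for an absolute constant $c\in(0,1]$. Finally, \eqref{eq:fwgap} with $C\le\cS_0$ shows that an $\eps$-stationary point has $G\le\frac54\eps$. This is impossible for $\eps\le\frac c2(\alpha/N)^{1/4}$. \qed

\end{document}
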